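# DETERMINISTIC SELF-ADAPTIVE STEPSIZES CANNOT REPLACE INERTIA IN SPLIT MINIMIZATION AND SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear problems, suitable stepsizes give the gradient method the same order of convergence as an inertial term. We prove that this fails for convex problems in $\ell^2$. We consider every deterministic rule that computes a nonnegative stepsize from the values and gradients at the past and present iterates, without trial points. For each such rule there is a smooth convex function on which the error is at least $cn^{-1.61}$ for all $n$, whereas inertia gives $O(n^{-2})$. For strongly convex functions with large condition number $\kappa$, the worst case requires at least $c\kappa^{0.62}$ iterations per digit, instead of $O(\sqrt\kappa)$. The proof shows that a convex function can imitate a non-real eigenvalue along the iterates. As applications, we obtain the exponent $1.61$ for split minimization with a fixed resolvent parameter, and the exponent $1.93$ for consistent split feasibility problems.

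**Keywords.** Inertial algorithm; Lower complexity bound; Self-adaptive stepsize; Split feasibility problem; Split null point problem.

**2020 Mathematics Subject Classification.** 90C25, 90C60, 47J25.

## 1. Introduction

All Hilbert spaces below are real. We write $P_Q$ for the metric projection onto a closed convex set $Q$, $J^B=(I+B)^{-1}$ for the resolvent of a maximal monotone mapping $B$, and $\mathrm{Prox}_h=J^{\partial h}$. We put $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $A:H_1\to H_2$ be bounded and linear. The split null point problem of Byrne et al. [1] asks for $x$ with $0\in B_1x$ and $0\in B_2Ax$. Its basic iteration, with resolvent parameter one, is

$$x_{n+1}=J^{B_1}\big(x_n-\gamma_nA^*(I-J^{B_2})Ax_n\big).\tag{1.1}$$

Two modifications of (1.1) are widely used. One is a self-adaptive stepsize, such as

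$$\gamma_n=\xi_n\frac{\|(I-J^{B_2})Ax_n\|^2}{\|A^*(I-J^{B_2})Ax_n\|^2},\qquad \xi_n\in(0,2),\tag{1.2}$$

which goes back to Polyak [2] and López et al. [3]. The other is inertia, which applies the step at

$$x_n+\theta_n(x_n-x_{n-1}).\tag{1.3}$$

Chen and Wang [4] combined both with a viscosity term and proved strong convergence. Inertia is included in such algorithms for speed. This raises the question whether it is needed at all, or whether a good enough stepsize would do the same work.

The question is already present when $B_1=0$ and $B_2=\partial h$. Then (1.1) is the gradient method

$$x_{n+1}=x_n-\gamma_n\nabla F(x_n),\tag{1.4}$$

for $F(x)=\min_y\{h(y)+\frac12\|Ax-y\|^2\}$. Inertia gives the optimal error $O(n^{-2})$. For strongly convex $F$ with condition number $\kappa$, it gives $O(\sqrt\kappa)$ iterations per digit [5]. For quadratic $F$, Chebyshev stepsizes give the same orders without inertia [6]. Random stepsizes give the asymptotic order $\sqrt\kappa$ for separable functions [7].

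For general smooth convex functions, the silver stepsizes of Altschuler and Parrilo [8] give the exponent $\log_2(1+\sqrt2)\approx1.27$. Lower bounds for schedules fixed in advance were obtained in [9, 10, 11], and the silver exponent is optimal in that class. Those bounds build the function from the whole schedule, and they do not cover stepsizes that react to the function. In fact, adaptive stepsizes beat the silver exponent [12]. So do randomized ones [13], for which the exponent $1.35$ has been reached [14]. To our knowledge, no lower bound beyond the classical order $n^{-2}$ was available for arbitrary adaptive stepsizes.

We show that deterministic adaptive stepsizes cannot match inertia. Put

$$\vartheta=\arctan\frac1{\sqrt2},\qquad p_*=2-\frac{2\vartheta}{\pi}=1.608\ldots,\qquad \alpha_*=\frac1{p_*}=0.621\ldots.$$

Consider any deterministic rule that chooses $\gamma_n\ge0$ from the first-order information at $x_0,\dots,x_n$. We construct problems in $\ell^2$, depending on the rule, with the following lower bounds.

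| Problem | With inertia | Lower bound for the rule |
|---|---|---|
| Smooth convex or split minimization, error | $O(n^{-2})$ | $c\,n^{-p_*}/\log^2(n+1)$ |
| Strongly convex, large $\kappa$, iterations per digit | $O(\kappa^{1/2})$ | $c\,\kappa^{\alpha_*}$ |
| Split feasibility, squared residual | $O(n^{-2})$ | $c\,n^{-1.93}$ |

The first two bounds rest on one fact. A convex function can force $\|x_{n+1}\|=|1-\gamma_n\zeta|\,\|x_n\|$ with a fixed *non-real* number $\zeta$, and it can be built without knowing the future stepsizes. The rule then faces a polynomial approximation problem on a complex ray instead of a real interval. The obstruction to acceleration caused by complex spectra is classical for matrix iterations [15]. Building the function during the run is the resisting oracle method of Nemirovski and Yudin [16].

Section 2 collects the tools. Section 3 contains the construction and the lower bounds for (1.4). Section 4 treats the two split problems, and Section 5 gives a worked example.

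## 2. Preliminaries

**Definition 2.1.** A function $F:H\to\mathbb R$ is *$L$-smooth* if $\nabla F$ is $L$-Lipschitz. It is *$\mu$-strongly convex* if $F-\frac\mu2\|\cdot\|^2$ is convex.

**Definition 2.2.** A *stepsize rule* for (1.4) is a sequence of arbitrary maps

$$\big(x_k,F(x_k),\nabla F(x_k)\big)_{k=0}^n\longmapsto\gamma_n\in[0,\infty).$$

A stepsize rule for (1.1) may also use $A$ and the points $J^{B_2}Ax_k$, $k\le n$.

No continuity, boundedness or descent property is required. The definition includes (1.2) with adaptively chosen $\xi_n$, the Polyak and Barzilai–Borwein steps, and all nonnegative prescribed schedules.

The first lemma follows from smooth convex interpolation [17, 18]. We include its short proof.

**Lemma 2.1.** *Let $(x_i,g_i,f_i)$ be a family in $H\times H\times\mathbb R$, and let $0<c\le1$. Suppose that, for all $i,k$,*

$$D(i,k):=f_k-f_i-\langle g_i,x_k-x_i\rangle\ge c\big(\|x_k-x_i\|^2+\|g_k-g_i\|^2\big).\tag{2.1}$$

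*Then some $c$-strongly convex, $(3/c)$-smooth function $f$ satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

*Proof.* Put $L=2/c$, $\tilde g_i=g_i-cx_i$, $z_i=x_i-\tilde g_i/L$ and $h_i=f_i-\frac c2\|x_i\|^2-\frac1{2L}\|\tilde g_i\|^2$. Then

$$h_k-h_i-\langle\tilde g_i,z_k-z_i\rangle=D(i,k)-\tfrac c2\|x_k-x_i\|^2-\tfrac c4\|\tilde g_k-\tilde g_i\|^2\ge0.$$

Thus $h(z)=\sup_i\{h_i+\langle\tilde g_i,z-z_i\rangle\}$ satisfies $h(z_i)=h_i$ and $\tilde g_i\in\partial h(z_i)$. Take $f(x)=\frac c2\|x\|^2+\min_z\{h(z)+\frac L2\|x-z\|^2\}$. □

**Lemma 2.2.** [19, Chapter 18] *Every convex $1$-smooth $F:H\to\mathbb R$ has the form $F(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ with $h$ proper, lower semicontinuous and convex. Moreover, $\nabla F=I-\mathrm{Prox}_h$.*

The next lemma turns a one-step estimate into a lower bound by averaging over scales.

**Lemma 2.3.** *Let $\alpha\in[\frac12,1)$. Let $M:[0,\infty)\to(0,\infty)$ be Lipschitz with $M(0)=1$, and suppose that $\ell=\log M$ satisfies:*

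*$(C_1)$ $|\ell(s)-\ell(t)|\le2|\log(s/t)|$ for $s,t>0$;*

*$(C_2)$ for some $s_0$, $\ell\le0$ on $[0,s_0]$ and $\ell\ge0$ on $[s_0,\infty)$;*

*$(C_3)$ $\int_0^\infty\ell(s)s^{-1-\alpha}ds\ge0$.*

*Then there are finitely supported probability measures $\nu_\varepsilon$ on $[\varepsilon,1]$, $0<\varepsilon\le1$, and a countably supported probability measure $\nu$ on $(0,1]$ such that, for all $n\ge1$ and $\gamma_0,\dots,\gamma_{n-1}\ge0$,*

$$\int\prod_{k<n}M(\gamma_k\lambda)^2\,d\nu_\varepsilon(\lambda)\ge\exp(-12n\varepsilon^\alpha),\tag{2.2}$$

$$\int\lambda^d\prod_{k<n}M(\gamma_k\lambda)^2\,d\nu(\lambda)\ge\frac{c\,n^{-d/\alpha}}{\log^2(n+1)},\qquad d=1,2.\tag{2.3}$$

*Proof.* Let $Z$ be a random variable with $\mathbb P(Z>z)=(\varepsilon/z)^\alpha$ for $z\ge\varepsilon$. By $(C_2)$ and $(C_3)$, $\int_a^\infty\ell(s)s^{-1-\alpha}ds\ge0$ for every $a\ge0$. Hence $\mathbb E\,\ell(\gamma Z)\ge0$ for all $\gamma\ge0$.

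Round $\min\{Z,1\}$ down to the grid $\{\varepsilon e^{j\varepsilon}:j\ge0\}$. Call the result $\Lambda$, and let $\nu_\varepsilon$ be its law. Then

$$\mathbb E\log(Z/\Lambda)\le\varepsilon+\varepsilon^\alpha/\alpha\le3\varepsilon^\alpha.$$

By $(C_1)$, $\mathbb E\,\ell(\gamma\Lambda)\ge-6\varepsilon^\alpha$, and Jensen's inequality gives (2.2).

For (2.3), take $\nu=\sum_{i\ge1}\frac{1}{i(i+1)}\nu_{2^{-i}}$ and keep only the term $i=1+\lceil\alpha^{-1}\log_2n\rceil$. □

From now on,

$$\zeta=\frac{2+\mathrm i\sqrt2}3,\qquad m(\sigma)=|1-\sigma\zeta|=\sqrt{\frac{1+2(1-\sigma)^2}3}.$$

**Lemma 2.4.** *The hypotheses of Lemma 2.3 hold:*

*(i) for $M=m$ and $\alpha=\alpha_*$;*

*(ii) for $M(s)=\max\{1-s,s/2\}$ and some $\alpha>1/1.93$.*

*Proof.* (i) With $y=s-1$, we have $|s\ell'(s)|=|2y(1+y)|/(1+2y^2)\le2$. Condition $(C_2)$ holds with $s_0=2$. For $|\phi|<\pi$,

$$\int_0^\infty\log|1+se^{\mathrm i\phi}|\,s^{-1-\alpha}ds=\frac{\pi\cos(\alpha\phi)}{\alpha\sin(\pi\alpha)}.$$

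Since $\arg\zeta=\vartheta$ and $\alpha_*(\pi-\vartheta)=\pi/2$, the integral in $(C_3)$ vanishes.

(ii) Conditions $(C_1)$ and $(C_2)$ are immediate. Integration by parts gives

$$\alpha\int_0^\infty\ell(s)s^{-1-\alpha}ds=\Big(\frac23\Big)^{-\alpha}\Big(\frac1\alpha-\sum_{k\ge1}\frac{(2/3)^k}{k-\alpha}\Big).$$

At $\alpha=1/1.93$, the first eight terms of the series sum to less than $1.92$, and the others to less than $0.01$. The integral is therefore positive there, and also for slightly larger $\alpha$. □

**Lemma 2.5.** *(i) If $0\le\sigma\le1$ and $\rho=1-\sigma$, then*

$$\rho\le\tfrac13(1+\rho+\rho^2)\le m(\sigma)^{3/2},\qquad m(\sigma)\le e^{-\sigma/3}.$$

*(ii) Let $0<r\le1$, $y>0$, $m=m(1+y)$ and $G(r)=2r^{1/2}-\frac43r$. Then*

$$G(r)\le\min\{\tfrac34,\,0.804\,r^{1/10}\},\qquad G(r)+\tfrac r3\le1.012\,r^{1/10},\qquad \frac{2yr^{1/2}}{3m}\le0.730\,(rm)^{1/10},$$

$$\frac1m\max\Big\{\frac r3,\ yG(r)-\frac r3\Big\}\le\min\{0.92,\ 0.821\,(rm)^{1/10}\}.$$

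*(iii) For $R>0$, both $\frac R2+\frac1{6R}$ and $\frac1{2R}+\frac R6$ are at least $1/\sqrt3$. Moreover,*

$$\frac R2+\frac1{6R}\ge0.6069\,R^{1/10},\qquad\frac1{2R}+\frac R6\ge0.5437\,R^{1/10}.$$

*Proof.* (i) The ratio $(1+\rho+\rho^2)/(3m^{3/2})$ equals one at $\rho=1$. Its logarithmic derivative in $\rho$ is

$$\frac{(1-\rho)^2(1+\rho)}{(1+\rho+\rho^2)(1+2\rho^2)}\ge0.$$

The other inequalities follow from $(1-\rho)^2\ge0$ and $m^2\le1-2\sigma/3$.

(ii) The bounds $\frac34$ and $0.92$ follow from $\max G=\frac34$, $m\ge1/\sqrt3$ and $y/m\le\sqrt{3/2}$. For the others, put $w=r^{1/2}$ and use

$$\max_{w>0}2w^{4/5}(1-\beta w)=\frac{10}9\Big(\frac4{9\beta}\Big)^{4/5}.\tag{2.4}$$

For $\beta=\frac23$ and $\beta=\frac12$, this is $0.8033\ldots$ and $1.0111\ldots$, which proves the first two estimates. The maximum of $ym^{-11/10}$ is attained at $y=\sqrt5$ and is less than $1.0944$. This proves the third.

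Applying (2.4) with $\beta=\frac23(1+\frac1{4y})$ gives

$$\frac{yG(r)-r/3}{m(rm)^{1/10}}\le0.8034\;ym^{-11/10}\Big(1+\frac1{4y}\Big)^{-4/5}.$$

The function multiplying $0.8034$ is largest at $y=(11+\sqrt{265})/8$, where it is less than $1.021$. Finally, $r/(3m)\le3^{-9/20}(rm)^{1/10}$.

(iii) The first assertion is the arithmetic–geometric mean inequality. After division by $R^{1/10}$, the two minima are $\frac{10}{11}(\frac{11}{27})^{9/20}=0.60690\ldots$ and $\frac{10}{33}(\frac{11}3)^{9/20}=0.54376\ldots$. □

## 3. Main Results

We first show that a convex function can imitate the eigenvalue $\zeta$.

**Theorem 3.1.** *There is an absolute constant $K\ge1$ with the following property. Fix a unit vector $x_0\in\ell^2$. To each sequence $\{\sigma_k\}\subset[0,\infty)$ one can assign a $K$-smooth, $K^{-1}$-strongly convex function $f:\ell^2\to\mathbb R$, with $f(0)=0$ and $\nabla f(0)=0$, such that the iterates $x_{k+1}=x_k-\sigma_k\nabla f(x_k)$ satisfy, for all $k$:*

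*(i) $\|x_{k+1}\|=|1-\sigma_k\zeta|\,\|x_k\|$;*

*(ii) $f(x_k)=\frac12\|x_k\|^2$ and $\|\nabla f(x_k)\|^2=\frac23\|x_k\|^2$;*

*(iii) $x_k$ and $\nabla f(x_k)$ depend only on $\sigma_0,\dots,\sigma_{k-1}$.*

**Remark 3.1.** The gradient will always make the angle $\vartheta$ with $x_k$. In a fixed plane, this would describe multiplication by $\zeta$, which is not a gradient field. We recover convexity by turning the plane towards unused directions. Turning it afresh at every step would destroy smoothness when steps are very short, so such steps are grouped into blocks.

*Proof.* **Step 1. Construction of the data.**

Fix $\eta\in[0,\frac12]$. Put $\Psi(b)=\arccos((1-b)_+)$ for $b\ge\eta$, and let $\Psi$ be linear on $[0,\eta]$ with $\Psi(0)=0$. The function $\Psi$ is nondecreasing and concave, hence subadditive, and $\cos\Psi(b)\ge1-b$. For $\eta>0$, it is $C\eta^{-1/2}$-Lipschitz.

Fix an orthonormal basis beginning with $x_0$. We define numbers $r_k>0$, counters $b_k$ and orthonormal triples $(a_k,u_k,v_k)$. Start with $r_0=1$, $b_0=0$ and the first three basis vectors. Set

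$$x_k=r_ka_k,\qquad g_k=r_k\Big(\frac23a_k+\frac{\sqrt2}3u_k\Big),\qquad e_k=x_k-g_k,\qquad f_k=\frac{r_k^2}2.$$

Then $g_k\perp e_k$, $\|g_k\|^2=\frac23r_k^2$ and $\|e_k\|^2=\frac13r_k^2$.

Given $\sigma_k$, define $\varphi_k\in[0,\pi)$ and $\psi_k$ by

$$m(\sigma_k)\cos\varphi_k=1-\tfrac23\sigma_k,\qquad m(\sigma_k)\sin\varphi_k=\tfrac{\sqrt2}3\sigma_k,\qquad\psi_k=\Psi(b_k+\sigma_k)-\Psi(b_k).$$

Put $r_{k+1}=m(\sigma_k)r_k$ and

$$a_{k+1}=\cos\varphi_k\,a_k-\sin\varphi_k\,u_k,\qquad\tilde u_k=\sin\varphi_k\,a_k+\cos\varphi_k\,u_k,$$

$$u_{k+1}=\cos\psi_k\,\tilde u_k+\sin\psi_k\,v_k.$$

If $b_k+\sigma_k<\eta$, set $b_{k+1}=b_k+\sigma_k$ and $v_{k+1}=-\sin\psi_k\,\tilde u_k+\cos\psi_k\,v_k$. Otherwise a *block* ends: set $b_{k+1}=0$, and let $v_{k+1}$ be the first unused basis vector.

Then $x_{k+1}=x_k-\sigma_kg_k$, and the data satisfy (i)–(iii). It remains to verify (2.1) for a suitable absolute $\eta>0$.

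For $i\le k$, put

$$t_{ik}=\sum_{i\le j<k}\min\{\sigma_j,1\},\qquad R=\frac{r_k}{r_i},\qquad X=\frac{\langle g_i,x_k\rangle}{r_ir_k},\qquad Y=\frac{\langle x_i,g_k\rangle}{r_ir_k}.$$

Note that $\varphi_j\le C\min\{\sigma_j,1\}$, and that

$$\frac{D(i,k)}{r_ir_k}=\frac R2+\frac1{6R}-X,\qquad\frac{D(k,i)}{r_ir_k}=\frac1{2R}+\frac R6-Y.\tag{3.1}$$

All constants in the $O$-terms below are absolute. In particular, they do not depend on $\eta$.

**Step 2. There is an absolute $t_0\in(0,1)$ such that**

$$\min\{D(i,k),D(k,i)\}\ge\tfrac1{10}r_i^2t_{ik}^2\qquad\text{if }t_{ik}\le t_0.\tag{3.2}$$

Normalize $r_i=1$, assume $t=t_{ik}<1$, and let $i\le j\le l\le k$. Replacing $\varphi_j,\dots,\varphi_{l-1}$ by zero changes the triple at time $l$ by $O(t_{jl})$.

After this replacement, $u$ turns in one plane during each block. If the steps of that block within $[j,l)$ have sum $b$, the angle is at most $\Psi(b)$, so its cosine is at least $1-b$. Different blocks use orthogonal new directions, so these cosines multiply. Consequently,

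$$\|u_l-u_j\|\le\sqrt{2t_{jl}}+O(t),\qquad\|a_l-a_j\|=O(t),\qquad r_j^2-r_l^2=\tfrac43t_{jl}+O(t^2).$$

It follows that

$$\tfrac12\|e_l-e_j\|^2\le\tfrac29t_{jl}+O(t^{3/2}),\qquad\tfrac12(\|e_j\|^2-\|e_l\|^2)=\tfrac29t_{jl}+O(t^2),$$

$$x_l-x_j=-t_{jl}g_j+O(t^{3/2})=-t_{jl}g_l+O(t^{3/2}).$$

For any two indices $j,l$, the relation $e_l\perp g_l$ gives

$$\langle e_l,g_j\rangle=\langle e_l,x_j-x_l\rangle+\tfrac12\|e_l-e_j\|^2+\tfrac12(\|e_l\|^2-\|e_j\|^2).$$

Hence, for $i\le j<k$,

$$\langle e_i,g_j\rangle\le\tfrac49t_{ij}+O(t^{3/2}),\qquad\langle e_k,g_j\rangle\ge-\tfrac29t_{jk}-O(t^{3/2}).$$

Now $\sum_j\sigma_jt_{ij}\le t^2/2$, $\sum_j\sigma_jt_{jk}\le t^2$ and $\frac12\|x_k-x_i\|^2=\frac13t^2+O(t^{5/2})$. Therefore both

$$D(i,k)=\tfrac12\|x_k-x_i\|^2-\sum_j\sigma_j\langle e_i,g_j\rangle\quad\text{and}\quad D(k,i)=\tfrac12\|x_k-x_i\|^2+\sum_j\sigma_j\langle e_k,g_j\rangle$$

are at least $\frac19t^2-O(t^{5/2})$. This proves (3.2).

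**Step 3. For $\eta=0$ and $t_{ik}\ge t_0$, both quantities in (3.1) exceed an absolute $\delta>0$.**

When $\eta=0$, every $v_k$ is a new basis vector. Call a step *short* if $\sigma_k\le1$, and *long* otherwise. For a short step, put $\rho=1-\sigma_k$ and $m=m(\sigma_k)$. Substitution in Step 1 shows that, up to multiples of $v_k$,

$$e_{k+1}=m^2e_k,\qquad g_{k+1}=\rho g_k+(1-m^2)e_k.\tag{3.3}$$

Consider a possibly empty run of short steps from $i$ to $k$, with $r_i=1$ and $r_k=r\le1$. We claim that

$$\begin{aligned}\langle g_i,e_k\rangle&=0,&0&\le\langle g_i,g_k\rangle\le\tfrac23r^{3/2},\\ \langle x_i,e_k\rangle&=\tfrac13r^2,&0&\le\langle x_i,g_k\rangle\le rG(r).\end{aligned}\tag{3.4}$$

The first three assertions follow from (3.3) and Lemma 2.5(i). For the last, let $P=\langle x_i,g_j\rangle$ and $E=\langle x_i,e_j\rangle$, and use primes for time $j+1$. Initially $P=2E=\frac23$. By induction,

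$$P'-2E'=\rho(P-2E)+2\rho(1-\rho)E\ge0,$$

$$P'+4E'=\rho(P-2E)+2(1+\rho+\rho^2)E\le m^{3/2}(P+4E).$$

Thus $P+4E\le2r^{3/2}$ at time $k$, as claimed.

If the step ending at time $l$ is long, then $u_l=v_{l-1}$ is orthogonal to all earlier data. Hence

$$\langle z,w\rangle=\langle z,a_l\rangle\langle a_l,w\rangle\quad\text{for }z\in\{x_i,g_i\},\ w\in\{x_k,g_k\},\ i<l\le k.\tag{3.5}$$

A *cycle* from $j$ to $l$ is a run of short steps followed by one long step. Let $r$ be the norm ratio of the run, let $1+y$ be the long step, and put $m=m(1+y)$. Then $r_l/r_j=rm$ and $x_l=e_{l-1}-yg_{l-1}$. By (3.4) and Lemma 2.5(ii),

$$-0.730\,(r_l/r_j)^{1/10}\le\langle g_j,a_l\rangle/r_j\le0,\tag{3.6}$$

$$|\langle a_j,a_l\rangle|\le\min\{0.92,\ 0.821\,(r_l/r_j)^{1/10}\},\qquad\langle a_j,a_l\rangle\le\frac r{3m}\le\frac1{\sqrt3}.\tag{3.7}$$

Split the steps from $i$ to $k$ into $d$ cycles and a final run of short steps.

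*Case 1: $d=0$.* By (3.4), $X\le\frac23R^{1/2}$ and $Y\le G(R)$. Both quantities in (3.1) are therefore at least

$$\frac R2+\frac1{6R}-\frac23R^{1/2}.$$

By the weighted arithmetic–geometric mean inequality, this is positive for $R\ne1$. It tends to infinity as $R\to0$. Since $R\le e^{-t_0/3}$, it is bounded away from zero.

*Case 2: $d=1$.* By (3.4)–(3.7), $X\le0$ and $Y\le\frac34\cdot\frac1{\sqrt3}$. Lemma 2.5(iii) gives the required gap.

*Case 3: $d\ge2$.* Factor $X$ and $Y$ by (3.5). Use (3.6) and (3.7) for the cycles, and (3.4) with Lemma 2.5(ii) for the final run. This gives

$$|X|\le0.730\cdot0.821\cdot1.012\,R^{1/10}<0.6066\,R^{1/10},$$

$$|Y|\le0.821^2\cdot0.804\,R^{1/10}<0.5420\,R^{1/10}.$$

By Lemma 2.5(iii), both quantities in (3.1) are at least $(1-0.6066/0.6069)/\sqrt3$.

**Step 4. A positive gap persists for a small absolute $\eta>0$.**

Let $W_{ik}$ be the $2\times2$ matrix of inner products of $(a_k,u_k)$ with $(a_i,u_i)$. Let $W^0_{ik}$ be the same matrix for $\eta=0$ and the same steps. The numbers $r_k$ and $\varphi_k$ do not depend on $\eta$. We first prove

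$$\|W_{ik}-W_{ik}^0\|\le C\sqrt\eta\,(1+t_{ik}).\tag{3.8}$$

Follow the coordinates, in the moving triple, of a vector in the span of $a_i,u_i$. Step $j$ applies a rotation $U(\varphi_j)$ in the first two coordinates, and then a rotation through $\psi_j$ in the last two. At the end of a block, the third coordinate is set to zero. All these maps are nonexpansive.

Take a complete block. Let $B$, $\Phi$ and $t$ be its sums of $\sigma_j$, $\varphi_j$ and $\min\{\sigma_j,1\}$. Then $\Phi=O(t)$. Apart from the last step, the steps sum to less than $\eta$, and the angles $\psi_j$ sum to $O(\sqrt\eta)$. Move all the $\psi$-rotations to the end of the block, using

$$\|ST-TS\|\le2\|S-I\|\,\|T-I\|.$$

Their angles sum to $\Psi(B)$, so the matrix of the block is

$$\operatorname{diag}\big(1,(1-B)_+\big)\,U(\Phi)+O(\sqrt\eta\,t).$$

For $\eta=0$, each step has matrix $\operatorname{diag}(1,(1-\sigma_j)_+)U(\varphi_j)$. The same rearrangement gives

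$$\operatorname{diag}\Big(1,\prod_j(1-\sigma_j)_+\Big)\,U(\Phi)+O(\eta t).$$

If the last step is long, the two diagonal matrices agree. Otherwise they differ by at most $\sum_{j<l}\sigma_j\sigma_l\le\eta t$.

Summing these errors proves (3.8) for a union of complete blocks. Moving $i$ and $k$ back to the beginnings of their blocks changes both matrices by $O(\sqrt\eta)$. This proves (3.8) in general.

Next, (3.5) and (3.7) give $\|W_{ik}^0\|\le0.92^{d-1}$ when there are $d\ge1$ long steps. By (3.4) and Lemma 2.5(i), a run of short steps with sum $t$ has a matrix of norm at most $Ce^{-t/6}$. If $t_{ik}$ is large, then either $d$ is large or some run has a large sum. Hence there is an absolute $t_1>1$ such that $\|W_{ik}^0\|\le\frac14$ whenever $t_{ik}\ge t_1$.

Now fix $\eta>0$ so small that the error in (3.8) is at most $\min\{\delta/2,1/4\}$ for $t_{ik}\le t_1+1$. If $t_0\le t_{ik}\le t_1$, both quantities in (3.1) are then at least $\delta/2$.

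If $t_{ik}>t_1$, choose $l\le k$ with $t_{il}\in[t_1,t_1+1]$. Nonexpansiveness gives

$$\|W_{ik}\|\le\|W_{il}\|+O(\sqrt\eta)\le\tfrac12+O(\sqrt\eta),$$

because the third coordinate inside a block is $O(\sqrt\eta)$. After decreasing $\eta$ if necessary, $|X|,|Y|\le0.55<1/\sqrt3$. Lemma 2.5(iii) again gives a positive gap.

**Step 5. Interpolation.**

If $t_{ik}\le t_0$, the Lipschitz bound on $\Psi$ gives

$$\|x_k-x_i\|+\|g_k-g_i\|\le C\eta^{-1/2}r_it_{ik}.$$

Thus (3.2) implies (2.1), in both orders.

If $t_{ik}\ge t_0$, both quantities in (3.1) exceed a positive constant by Step 4. They are also at least $\frac16(R+R^{-1})-1$. Hence they are at least $c(R+R^{-1})$, which means that

$$\min\{D(i,k),D(k,i)\}\ge c(r_i^2+r_k^2).$$

This again implies (2.1).

Finally, add the datum $(x_*,g_*,f_*)=(0,0,0)$. It satisfies $D(*,k)=r_k^2/2$ and $D(k,*)=r_k^2/6$. Lemma 2.1 now gives $f$. □

**Theorem 3.2.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Take any stepsize rule as in Definition 2.2 and any unit vector $x_0\in\ell^2$.*

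*(i) There is a convex $1$-smooth $F:\ell^2\to\mathbb R$, with $\min F=F(0)=0$, such that the iterates (1.4) satisfy, for every $n\ge1$,*

$$F(x_n)\ge\frac{c\,n^{-p_*}}{\log^2(n+1)},\qquad\|\nabla F(x_n)\|\ge\frac{c\,n^{-p_*}}{\log(n+1)}.$$

*(ii) For every $\kappa\ge\kappa_0$, there is a $1$-smooth, $\kappa^{-1}$-strongly convex $F:\ell^2\to\mathbb R$, with $\min F=F(0)=0$, such that, for every $n\ge0$,*

$$\|x_n\|\ge\exp(-Cn\kappa^{-\alpha_*}).$$

*Proof.* Apply Lemma 2.3 with $M=m$ and $\alpha=\alpha_*$. Use the measure $\nu$ for (i), and $\nu_\varepsilon$ with $\varepsilon=K^2/\kappa$ for (ii), where $\kappa_0=K^2$. Write this measure as $\sum_jw_j\delta_{\lambda_j}$, with $w_j>0$. Identify $\ell^2$ with an orthogonal sum of copies of $\ell^2$, in such a way that the $j$th component of $x_0$ has norm $\sqrt{w_j}$.

In copy $j$, run the construction of Theorem 3.1 with steps $\sigma_k^j=\gamma_k\lambda_j/K$. Call its data $(x_k^j,g_k^j)$. At time $n$, give the rule the point, value and gradient

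$$\big(\sqrt{w_j}\,x_n^j\big)_j,\qquad\frac1{2K}\sum_j\lambda_jw_j\|x_n^j\|^2,\qquad\frac1K\big(\lambda_j\sqrt{w_j}\,g_n^j\big)_j.$$

By Theorem 3.1(iii), these depend only on $\gamma_0,\dots,\gamma_{n-1}$. The rule returns $\gamma_n$, so the whole sequence of stepsizes is defined by induction.

Let $f_j$ be the function assigned to $\{\sigma_k^j\}_k$, and set

$$F(z)=\frac1K\sum_j\lambda_jw_j\,f_j\big(z^j/\sqrt{w_j}\big).$$

The series converges because $0\le f_j\le\frac K2\|\cdot\|^2$. The function $F$ is convex and $1$-smooth, and in case (ii) it is $\kappa^{-1}$-strongly convex. Its values and gradients are exactly those given to the rule. Hence the rule, run on the fixed function $F$, produces these iterates.

By Theorem 3.1, $\|x_n^j\|^2=\prod_{k<n}m(\gamma_k\lambda_j/K)^2$ and $\|g_n^j\|^2=\frac23\|x_n^j\|^2$. Now (2.3) gives (i), and (2.2) gives (ii). □

**Remark 3.2.** Every instance has minimizer $0$ and minimum value $0$. The bounds therefore hold even if the rule is told the solution, the optimal value, and the stated smoothness and strong convexity bounds.

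**Remark 3.3.** We do not claim that $p_*$ is sharp. The theorem does not cover negative stepsizes or line searches that evaluate $F$ at rejected trial points. It gives no expected-error bound for randomized rules, because the function would depend on the random choices.

## 4. Applications

The split feasibility problem asks for $x\in C$ with $Ax\in Q$. For $C=H_1$, iteration (1.1) becomes

$$x_{n+1}=x_n-\gamma_nA^*(I-P_Q)Ax_n.\tag{4.1}$$

The functions of Theorem 3.2 need not have the form $\frac12d(Ax,Q)^2$. We therefore apply Lemma 2.3 to a different construction, which uses only linear inequalities. Chains activated by long steps appear in the lower bounds for prescribed schedules [9, 10]. Here each threshold is chosen without using any later step.

**Theorem 4.1.** *There are a linear operator $A$ on $\ell^2$ with $\|A\|\le1$, a unit vector $x_0$ and a constant $c>0$ with the following property. For every stepsize rule as in Definition 2.2, there is a closed convex set $Q\ni0$, defined by upper bounds on coordinates, such that the iterates (4.1) satisfy*

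$$d(Ax_n,Q)^2\ge c\,n^{-1.93}\qquad\text{for all }n\ge1.$$

*Proof.* Take $M$ and $\alpha$ from Lemma 2.4(ii), and $\nu=\sum_jw_j\delta_{\lambda_j}$ from Lemma 2.3. We use one copy of $\ell^2$ for each $j$, and omit $j$ while describing it. In this copy, the starting point is $(\sqrt w,0,0,\dots)$, and

$$(Az)_i=\tfrac{\sqrt\lambda}2(z_i-z_{i+1}),\qquad Q=\big\{y:y_i\le\tfrac{\sqrt\lambda}2\beta_i\text{ for all }i\ge1\big\},$$

where $\beta_i\in[0,\infty]$. Put $d_i=(z_i-z_{i+1}-\beta_i)_+$, $d_0=0$ and $\sigma=\gamma_n\lambda/2$. One iteration replaces $z_i$ by

$$z_i'=z_i-\tfrac\sigma2(d_i-d_{i-1}).\tag{4.2}$$

Start with $\beta_1=0$ and the index $q=1$. Treat unassigned thresholds as infinite. We maintain the following properties:

- Exactly $\beta_1,\dots,\beta_q$ have been assigned, and $d_q>0$.
- The coordinate $z_{q+1}$ has been nondecreasing from zero.
- All later coordinates have remained zero.

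*Case 1: $\sigma\le\frac23$.* Keep $q$. By (4.2), $d_q'\ge(1-\sigma)d_q$, and $z_{q+1}$ does not decrease.

*Case 2: $\sigma>\frac23$.* Set $\beta_{q+1}$ equal to the value of $z_{q+1}$ before the step. The new constraint holds at the current iterate and at all earlier ones. Hence no information given to the rule changes. After the step, $d_{q+1}'=\frac\sigma2d_q$. Increase $q$ by one.

In both cases the three properties persist, and the violation of the last assigned constraint is multiplied by at least $M(\sigma)$. Thresholds that are never assigned remain infinite. This defines a fixed set $Q$ consistent with the whole run. Summing over the copies and using (2.3), we obtain

$$d(Ax_n,Q)^2\ge\frac14\sum_j\lambda_jw_j\prod_{k<n}M(\gamma_k\lambda_j/2)^2\ge\frac{c\,n^{-1/\alpha}}{\log^2(n+1)}.$$

Since $1/\alpha<1.93$, the result follows. □

The split minimization problem asks for $x\in\operatorname{Argmin}h_1$ with $Ax\in\operatorname{Argmin}h_2$. With the resolvent parameter fixed at one, (1.1) becomes

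$$x_{n+1}=\mathrm{Prox}_{h_1}\big(x_n-\gamma_nA^*(I-\mathrm{Prox}_{h_2})Ax_n\big).\tag{4.3}$$

**Theorem 4.2.** *Let $H_1=H_2=\ell^2$, $A=I$, $h_1=0$ and $\|x_0\|=1$. For every stepsize rule as in Definition 2.2, there is a proper, lower semicontinuous, convex $h_2$, with $\min h_2=h_2(0)=0$, such that the iterates (4.3) satisfy, for all $n\ge1$,*

$$\min_y\big\{h_2(y)+\tfrac12\|Ax_n-y\|^2\big\}\ge\frac{c\,n^{-p_*}}{\log^2(n+1)}\ge c'n^{-1.61},$$

*where $c,c'>0$ are absolute.*

*Proof.* Let $F$ be the Moreau envelope of $h_2$. Since $\mathrm{Prox}_{h_2}x=x-\nabla F(x)$, the rule for (4.3) is a rule for (1.4). Apply Theorem 3.2(i), and then Lemma 2.2. □

**Remark 4.1.** On every problem in Theorems 4.1 and 4.2, the constant stepsize $\gamma_n=1$, combined with Nesterov's inertial parameters in (1.3), makes the same error $O(n^{-2})$ [5]. The advantage of inertia is thus a positive power of $n$ in both cases.

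## 5. Numerical Example

**Example 5.1.** We follow one copy in the proof of Theorem 4.1, with $\lambda=w=1$. Suppose that the rule returns the stepsizes $1,2,1,8$, so that $\sigma=\frac12,1,\frac12,4$. Table 1 lists the exact iterates.

**Table 1.** The first four steps.

| $n$ | $(z_1,z_2,z_3)$ | New threshold | $q$ | $d_q$ |
|---|---|---|---|---|
| 0 | $(1,0,0)$ | $\beta_1=0$ | 1 | $1$ |
| 1 | $(3/4,\,1/4,\,0)$ | none | 1 | $1/2$ |
| 2 | $(1/2,\,1/2,\,0)$ | $\beta_2=1/4$ | 2 | $1/4$ |
| 3 | $(1/2,\,7/16,\,1/16)$ | none | 2 | $1/8$ |
| 4 | $(3/8,\,5/16,\,5/16)$ | $\beta_3=1/16$ | 3 | $1/4$ |

The second step is the exact projection onto the only constraint seen so far. It exposes a new constraint, which both earlier iterates satisfy. The fourth step is long, and it doubles $d_q$. The successive ratios of $d_q$ are $\frac12,\frac12,\frac12,2$, which are the values of $\max\{1-\sigma,\sigma/2\}$.
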